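# Joint Estimation of Item Characteristic Curves and Abilities Without Monotonicity

Claude

*Autonomous unpublished manuscript*

Douglas (1997) proved that abilities and item characteristic curves can be estimated jointly and consistently when the test characteristic curve is increasing. This paper removes monotonicity. Consider $J$ examinees and $n$ locally independent items whose curves have a known common modulus of continuity, and suppose that the response probabilities at distinct ability levels stay apart in root mean square. All abilities and curves can then be estimated uniformly and almost surely, up to reversal of the scale, if $\log J=o(n)$ and $\log n=o(J)$. Neither growth condition can be relaxed.

Rates are obtained for Lipschitz curves whose root mean square change is at least $m$ times the change in ability. Write $\ell=\log(nJ)$. If $m$ is a small fixed constant, $\ell=o(n)$ and $J\ge \ell^2$, the minimax rate of the largest ability error is $J^{-1/2}+(\ell/n)^{1/2}+(\ell/(nJ))^{1/5}$. If $J\asymp n^\gamma$ and $m=n^{-\kappa}$, joint consistency is possible for $\kappa$ below $\min\{1/4,(1+\gamma)/10,\gamma/2\}$ and impossible above it. The estimator attaining these rates is not computationally efficient, but a polynomial time version attains the first consistency result.

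Key words: item characteristic curve, joint consistency, minimax rate, nonmonotone items, seriation.

## Introduction

Kernel smoothing allows an item characteristic curve (ICC) to be estimated without a parametric model. Let $Y_{ij}$ be the score of examinee $j$ on item $i$, and let $\hat\Theta_j$ estimate that examinee's ability. Ramsay (1991) estimates the ICC $P_i$ by

$$\hat P_i(\theta)=\frac{\sum_{j=1}^J K\big((\theta-\hat\Theta_j)/h\big)\,Y_{ij}}{\sum_{j=1}^J K\big((\theta-\hat\Theta_j)/h\big)},\tag{1}$$

where the $\hat\Theta_j$ come from ranking total scores. Douglas (1997, Theorem 5) showed that the largest ability error, and the largest ICC error on a compact subinterval of the scale, tend to zero almost surely. Three of his assumptions A1 through A7 matter here:

- the test characteristic curve $\bar P=n^{-1}\sum_iP_i$ has slope at least $m>0$ (A3);
- $J$ lies between a multiple of $n^{3/2}$ and a power of $n$ (A5);
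- the ICCs have uniformly bounded derivatives on compact subintervals (A7).

Assumption A3 is what makes the total score a measure of ability. Later identifiability theory also relies on monotonicity (Douglas, 2001; He, 2023), and Johnson (2006) treats unfolding items under another shape restriction, unimodality.

A test can be informative without any such restriction. If half of the items have ICC $1/4+\theta/2$ and half have ICC $3/4-\theta/2$, then $\bar P$ is constant, although the response pattern measures $\theta$ well. Rekeying repairs this example. When the curves rise and fall in unknown ways, however, there need not be any scoring key with a monotone expected score.

This paper asks only that different ability levels have different vectors of response probabilities. Three results are obtained, all up to reversal of the scale.

First, joint consistency continues to hold for ICCs with a known common modulus of continuity, under the weakest possible growth conditions on $n$ and $J$.

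Second, for Lipschitz ICCs with a small fixed lower bound on root mean square discrimination, the optimal rate for the largest ability error is found, including logarithms, when $\log J=o(n)$ and $J\ge\log^2(nJ)$. It contains a term that does not arise under A3. For $J=n$ the rate is $n^{-2/5}(\log n)^{1/5}$, whereas total scores achieve $n^{-1/2}(\log n)^{1/2}$ under A3.

Third, for Lipschitz ICCs and polynomially related $n$ and $J$, the critical exponent is found at which weakening discrimination destroys consistency. At Douglas's sample sizes the threshold is $m=n^{-1/4}$, although under A3 total scores work almost down to $m=n^{-1/2}$.

The closest work outside item response theory concerns latent positions and distances. Giraud, Issartel, and Verzelen (2021) obtain optimal uniform rates from pairwise affinities that decrease with latent distance, a property not assumed here. Whiteley, Gray, and Rubin-Delanchy (2022) prove uniform consistency of principal component scores in a latent manifold model. Li, Kluger, and Landa (2025) use triples of neighboring observations to correct distances for unequal noise levels, with bounds on the average error. Step 1 below is a variant of their idea. Huang, Jiradilok, and Mossel (2026) denoise distances by averaging over sets of points. The precision with which one observation can be matched to a cluster is known for Gaussian mixtures (Ndaoud, 2022; Even, Giraud, & Verzelen, 2024), and it suggested the panel size used below.

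The next two sections give the notation and the estimation procedure. The assumptions and theorems follow, and then a discussion. Complete proofs are in the appendix.

## The Sequence of Models and Notation

For each $n$ there is a test with ICCs $P_{n,1},\dots,P_{n,n}$ on $(0,1)$, taken by $J=J_n$ examinees with abilities $\Theta_{n,1},\dots,\Theta_{n,J}$. Tests of different lengths need not share items. The index $n$ is usually suppressed, and limits are taken as $n\to\infty$.

*Notation:*

1. $Y_j\in\{0,1\}^n$ is the response vector of examinee $j$, and $\|\cdot\|$ is the Euclidean norm.
2. $\mu(\theta)=(P_1(\theta),\dots,P_n(\theta))$ and $\mu_j=\mu(\Theta_j)$.
3. $\bar Y_S$ and $\bar\mu_S$ are the averages of $Y_j$ and $\mu_j$ over a set $S$ of examinees.
4. $v_j=\sum_iP_i(\Theta_j)(1-P_i(\Theta_j))$.
5. $d(\theta,\theta')=n^{-1/2}\|\mu(\theta)-\mu(\theta')\|$.
6. $\psi(u)=\sup\{|\theta-\theta'|:d(\theta,\theta')\le u\}$.
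7. $\ell=\log(nJ)$ and
$$\rho=\Big(\frac{\ell}{n}\Big)^{1/2}+\Big(\frac{\ell}{nJ}\Big)^{1/5}+\frac{\ell}{J}.$$
8. $\Gamma$ is the Kolmogorov distance between the empirical distribution of the abilities and the uniform distribution.
9. $\Delta_n=\max_j|\hat\Theta_j-\Theta_j|$ and $\delta_n=\max_i\sup_{0<\theta<1}|\hat P_i(\theta)-P_i(\theta)|$.
10. $c$ and $C$ are positive constants that may change between occurrences. They are absolute unless stated otherwise.

Replacing every $\Theta_j$ by $1-\Theta_j$ and every $P_i(\theta)$ by $P_i(1-\theta)$ leaves the data unchanged. Both errors in item 9 are therefore computed in whichever of these two orientations gives the smaller $\Delta_n$.

## Ability and ICC Estimation Without Total Scores

The procedure estimates the distances $d(\Theta_j,\Theta_l)$, derives an ordering from them, and then smooths. It uses the modulus of continuity $w$ of assumption B2 below, but no knowledge of how well the test discriminates. Put

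$$k=\lceil J\rho\rceil,\qquad \tau=n\,w(\rho)^2,\qquad \lambda=\frac{\ell}{4\tau},\qquad \eta=C_0\,w(\rho),$$

where $C_0$ is the absolute constant of Lemma 4. Divide the examinees into groups $G_1,G_2,G_3$ according to their index modulo 3. A *panel* is a set of $k$ examinees from one group.

*Step 1.* Within each group, solve

$$\hat v_j=\min_{a,b}\Big\{\Big\|Y_j-\frac{Y_a+Y_b}{2}\Big\|^2-\frac{\hat v_a+\hat v_b}{4}\Big\},\tag{2}$$

where $j,a,b$ are distinct members of the group. The right side is a contraction with factor $1/2$ in the maximum norm, so the solution is unique and can be found by iteration.

*Step 2.* Define the misfit of examinee $j$ to panel $S$ by

$$M_j(S)=\|Y_j-\bar Y_S\|^2-k^{-2}\sum_{l\in S}\hat v_l .$$

Assign a panel $S_j\subset G_1$ to each $j\in G_2$. The whole assignment $\mathbf S$ is drawn at random, with probability proportional to

$$J^{-k\nu(\mathbf S)}\exp\Big\{-\lambda\sum_{j\in G_2}M_j(S_j)\Big\},\tag{3}$$

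where $\nu(\mathbf S)$ is the number of distinct panels used. This yields a short list of panels that represents every ability level. The use of exponential weights to limit each individual's influence on a covering is borrowed from Gupta, Ligett, McSherry, Roth, and Talwar (2010).

*Step 3.* For $j\in G_3$, let $\hat S_j$ minimize $M_j$ over the panels drawn in Step 2. Repeat the draw and the minimization with the roles of the groups rotated, so that every examinee has a panel $\hat S_j$. Set

$$Q(S,S')=\|\bar Y_S-\bar Y_{S'}\|^2-k^{-2}\sum_{l\in S\triangle S'}\hat v_l,\qquad \hat d_{jl}=\big\{\max(Q(\hat S_j,\hat S_l),0)/n\big\}^{1/2}.$$

*Step 4.* Join examinees $j$ and $l$ by an edge if $\hat d_{jl}\le2\eta$. Define

$$\chi(a,b;x)=\max_{\text{paths from }a\text{ to }b}\ \min_{z\text{ on the path}}\hat d_{zx},$$

with value 0 if there is no path. This measures how far one can stay from $x$ while traveling from $a$ to $b$. Choose anchors $a^*,b^*$ to minimize $\max_x\chi(a^*,b^*;x)$.

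*Step 5.* Write $j\prec l$ if $\chi(a^*,l;j)<\chi(a^*,j;l)$. Rank the examinees $l$ by $\#\{j:j\prec l\}$, breaking ties by index, and let $\hat\Theta_l$ be the rank divided by $J$.

*Step 6.* To estimate $P_i$, repeat Steps 1 through 5 with all responses to item $i$ replaced by 0. Of the resulting vector of ability estimates and its reflection about $1/2$, keep the one closer to $(\hat\Theta_j)$ in the maximum norm. Insert it in (1), with the actual responses to item $i$ and $h=(\ell/J)^{1/3}$.

The kernel $K$ is fixed, nonnegative, symmetric, nonincreasing on $[0,\infty)$, zero outside $[-1,1]$, and positive at $1/2$.

## Theory for Long Tests and Large Samples

*Assumptions:*

**B1.** The abilities are independent and uniform on $(0,1)$. Given the abilities, the $Y_{ij}$ are independent Bernoulli variables with means $P_i(\Theta_j)$. This is Douglas's A1 and A2, and it is assumed throughout.

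**B2.** For all $n,i,\theta,\theta'$, $|P_{n,i}(\theta)-P_{n,i}(\theta')|\le w(|\theta-\theta'|)$. Here $w$ is a known continuous, concave, increasing function on $[0,\infty)$ with $w(0)=0$ and $w(t)\ge t$.

Every uniformly equicontinuous family of ICCs has such a modulus. Examples are logistic and normal ogive items under a normal ability distribution, with parameters in a compact set that excludes zero slope. B2 asks less than Douglas's A7 in the interior of the scale and more at its endpoints.

**B3.** For every $t>0$, $\liminf_n\inf_{|\theta-\theta'|\ge t}d(\theta,\theta')>0$.

Since $d(\theta,\theta')\ge|\bar P(\theta)-\bar P(\theta')|$, Douglas's A3 implies B3. But B3 does not require any item, or any weighted score, to be monotone.

**B4.** $\log J=o(n)$ and $\log n=o(J)$. Equivalently, $\ell=o(\min\{n,J\})$. This replaces A5.

For rates of convergence, fix $L\ge1$ and let $\mathcal C_n(m)$ be the class of $n$ item tests such that

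$$|P_i(\theta)-P_i(\theta')|\le L|\theta-\theta'|\quad\text{and}\quad d(\theta,\theta')\ge m|\theta-\theta'|$$

for all $i,\theta,\theta'$. On this class the procedure is run with $w(t)=Lt$. Below, $m_0\in(0,1/8]$ is an absolute constant specified in the appendix.

### Ability Estimation

The first bound holds for finite $n$ and $J$. Put

$$\varepsilon_n=\psi\big(w(\psi(3\eta))+2\eta\big).\tag{4}$$

**Theorem 1.** *Assume B1, B2, and $\rho\le1/100$. For every $t>0$,*

$$P\big[\Delta_n>4\varepsilon_n+3tJ^{-1/2}\big]\le C(nJ)^{-2}+2e^{-2t^2}.$$

For a test in $\mathcal C_n(m)$ we have $\psi(u)\le u/m$ and $m\le L$, so

$$\varepsilon_n\le 5C_0L^2\rho/m^2.\tag{5}$$

### ICC Estimation and Joint Consistency

**Theorem 2.** *Under the assumptions of Theorem 1 there is a constant $C_K$, depending only on the kernel, such that*

$$P\big[\delta_n>C_K\,w(\varepsilon_n+h)\big]\le C(nJ)^{-2}.$$

These two bounds give the counterpart of Douglas's Theorem 5.

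**Theorem 3.** *(a) Under B1 through B4, $\max\{\Delta_n,\delta_n\}\to0$ with probability 1.*

*(b) If B4 fails, there is $c>0$ such that every sequence of estimators satisfies*

$$\limsup_n\ \sup_{\mathcal C_n(m_0)}P\big[\max\{\Delta_n,\delta_n\}\ge c\big]=1.$$

*Remark 1.* Part (a) can be attained in polynomial time. Omit Steps 2 and 3, and use

$$\hat d_{jl}^{\,2}=\max\{\|Y_j-Y_l\|^2-\hat v_j-\hat v_l,\,0\}/n\quad(j\ne l),\qquad \hat d_{jj}=0,$$

with $\eta=C\{w(\rho)+(\ell/n)^{1/4}\}$.

*Remark 2.* None of Douglas's cases is lost through the endpoint requirement in B2. Under his A3, replace Steps 1 through 5 by ranking total scores. With probability at least $1-2(nJ)^{-2}$,

$$\max_j|\hat\Theta_j-\Theta_j|\le 6m^{-1}(\ell/n)^{1/2}+\Gamma .\tag{6}$$

His conclusion then holds under B1, B4, A3, and A7 alone.

### Limits on All Estimators

In the next two theorems the infimum is over all estimators, including randomized ones.

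**Theorem 4.** *Assume B4 and $0<m\le m_0$. There is an absolute constant $c>0$ such that*

$$\liminf_n\ \inf\ \sup_{\mathcal C_n(m)}P\Big[\Delta_n\ge c\Big\{J^{-1/2}+\Big(\frac\ell n\Big)^{1/2}+\Big(\frac{\ell}{nJ}\Big)^{1/5}\Big\}\Big]\ge\frac14 .$$

If $m$ is fixed and $J\ge\ell^2$, Theorem 1 and (5) attain this rate in probability. It is therefore the minimax rate. Its last term is absent from (6), and dominates the other two exactly when

$$(n/\ell)^{2/3}\ll J\ll(n/\ell)^{3/2}.\tag{7}$$

There is a second difference between (5) and (6): the factor $m^{-1}$ has become $m^{-2}$. This is also unavoidable.

**Theorem 5.** *Suppose that $n^{1/r}\le J\le n^r$ for some $r\ge1$ and all large $n$, and that $m_n\to0$. For each $\beta\in(0,1)$ there is $c>0$, depending on $r$ and $\beta$, such that*

$$\liminf_n\ \inf\ \sup_{\mathcal C_n(m_n)}P\big[\Delta_n\ge c\min\{1,\ n^{-\beta}\rho/m_n^2\}\big]\ge\frac14 .$$

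When $J\asymp n^\gamma$, we have $\rho=n^{-\min\{1/2,(1+\gamma)/5,\gamma\}+o(1)}$. Theorems 1, 2, and 5 and the Borel–Cantelli lemma thus give the following threshold.

**Corollary.** *Let $J\asymp n^\gamma$ with $\gamma>0$, let $\kappa>0$, and put*

$$\kappa^*=\min\Big\{\frac14,\ \frac{1+\gamma}{10},\ \frac\gamma2\Big\}.$$

*If $\kappa<\kappa^*$, then $\max\{\Delta_n,\delta_n\}\to0$ with probability 1 along every sequence of tests in $\mathcal C_n(n^{-\kappa})$. If $\kappa>\kappa^*$, then for every estimator there is such a sequence along which $\Delta_n$ does not tend to 0 in probability.*

## Discussion

For equicontinuous ICCs, monotonicity is not needed for joint consistency, except to fix the direction of the scale. For Lipschitz tests with fixed discrimination and $J\ge\ell^2$, the accuracy that total scores guarantee under A3 remains available outside the range (7). That range does include the case of comparable numbers of items and examinees. Its upper end agrees, apart from a logarithm, with Douglas's condition $J\gtrsim n^{3/2}$.

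Monotonicity matters more when discrimination is weak. The proof of Theorem 5 shows why. A weakly discriminating unidimensional test can trace a path that sweeps out a square, and the data may not reveal whether the square is swept by rows or by columns. The two readings order the examinees quite differently.

Several questions remain open. Step 2 ranges over exponentially many assignments, and no polynomial time method is given here that attains the rate of Theorem 4. Theorem 5 matches the upper bound only to within an arbitrarily small power of $n$. The ICC bound of Theorem 2 is not claimed to be optimal. Finally, the procedure requires a known modulus $w$, and its constants have not been tuned for practical use.

## Appendix

The following standard results are used. TV is total variation distance, KL is Kullback–Leibler divergence, and $I$ is mutual information.

- **Hoeffding (1963).** If $X$ is a sum of independent centered variables with ranges of lengths $r_i$, then $Ee^X\le\exp(\sum r_i^2/8)$ and $P[|X|>t]\le2\exp(-2t^2/\sum r_i^2)$.
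- **Bernstein's inequality** (Vershynin, 2018, Sections 2.7 and 2.8). If $Z_1,\dots,Z_n$ are independent and $Ee^{sZ_i}\le e^{s^2\sigma^2/2}$ for all $s$, then $|\sum(Z_i^2-EZ_i^2)|\le C\sigma^2(\sqrt{nt}+t)$ with probability at least $1-2e^{-t}$.
- **Massart (1990).** $P[\Gamma>tJ^{-1/2}]\le2e^{-2t^2}$.
- **Testing bounds** (Tsybakov, 2009, Lemmas 2.5 and 2.6). Pinsker's inequality states that $\mathrm{TV}^2\le \mathrm{KL}/2$. Any test between two equally likely hypotheses errs with probability at least $e^{-\mathrm{KL}}/4$.
- **Ahlswede and Gács (1976).** Let $X'$ be a *noisy reading* of a random sign $X$: it equals $X$ with probability $1/2+\alpha$ and $-X$ otherwise, the noise being independent of $(V,X)$. Then $I(V;X')\le4\alpha^2I(V;X)$.

### Estimation of Distances

Assume B2 and $\rho\le1/100$. Then $J\ge100$ and $4<\ell\le k\le2J\rho$. The definition of $\rho$ and the inequality $w(\rho)\ge\rho$ give

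$$\ell\le\tau,\qquad (n\ell/k)^{1/2}\le\tau,\qquad \lambda\le1/4,\qquad \lambda n/k\le\tau .\tag{8}$$

Divide $(0,1)$ into equal *cells* of length between $100\rho$ and $200\rho$. The number of members of one group in one cell is binomial with mean at least $25J\rho$. By Chernoff's bound it falls below half its mean with probability at most $e^{-25J\rho/8}\le e^{-3\ell}$. There are at most $J$ such counts. Hence, except with probability $e^{-2\ell}$, every cell contains at least $k$ members of every group.

Lemmas 1 through 4 are conditional on abilities with this property. By concavity of $w$,

$$\|\mu(\theta)-\mu(\theta')\|^2\le200^2\tau\quad\text{for $\theta,\theta'$ in the same cell.}\tag{9}$$

**Lemma 1.** *With probability at least $1-2e^{-3\ell}$,*

$$\max_j|\hat v_j-v_j|\le C(\tau+\sqrt{n\ell})\le Ck\tau .$$

*Proof.* For distinct $j,a,b$, the variable $\|Y_j-(Y_a+Y_b)/2\|^2$ is a sum of $n$ independent terms in $[0,1]$. Its mean is

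$$\|\mu_j-(\mu_a+\mu_b)/2\|^2+v_j+(v_a+v_b)/4 .$$

With probability at least $1-2J^3e^{-6\ell}$, all these variables are within $\sqrt{3n\ell}$ of their means.

Let $\Phi$ be the map on the right side of (2). The first term of the mean is nonnegative, and by (9) it is at most $C\tau$ when $a,b$ lie in the cell of $j$. Thus $\|\Phi(v)-v\|_\infty\le C\tau+\sqrt{3n\ell}$. The first bound follows from

$$\|\hat v-v\|_\infty\le\tfrac12\|\hat v-v\|_\infty+\|\Phi(v)-v\|_\infty ,$$

and the second from (8). □

Define

$$D_j(S)=\|\mu_j-\bar\mu_S\|^2,\qquad A_j(S)=\|\mu_j-\bar Y_S\|^2-k^{-2}\sum_{l\in S}\hat v_l .$$

**Lemma 2.** *With probability at least $1-Ce^{-3\ell}$, for all examinees $j$ and all panels $S,S'$,*

$$D_j(S)/2-C\tau\le A_j(S)\le2D_j(S)+C\tau,\tag{10}$$

$$\big|\max\{Q(S,S'),0\}^{1/2}-\|\bar\mu_S-\bar\mu_{S'}\|\big|\le C\sqrt\tau .\tag{11}$$

*Proof.* Fix a vector $x$ and weights $a_l$ with $\sum a_l^2\le2/k$, and let $Z=\sum_la_l(Y_l-\mu_l)$. The coordinates of $Z$ are independent and satisfy the hypothesis of Bernstein's inequality with $\sigma^2=1/(2k)$. Also $E\|Z\|^2=\sum a_l^2v_l$. Apply Hoeffding's inequality to $\langle x,Z\rangle$ and Bernstein's to $\|Z\|^2$. With probability at least $1-4e^{-t}$,

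$$\Big|\|x+Z\|^2-\sum a_l^2v_l-\|x\|^2\Big|\le2\|x\|\sqrt{t/k}+C(\sqrt{nt}+t)/k .$$

For $t=5k\ell$, the right side is at most $C(\|x\|\sqrt\tau+\tau)$ by (8). On the event of Lemma 1, replacing $v$ by $\hat v$ adds at most $C\tau$.

Use this with $x=\mu_j-\bar\mu_S$ and $a=-\mathbf 1_S/k$, and with $x=\bar\mu_S-\bar\mu_{S'}$ and $a=(\mathbf 1_S-\mathbf 1_{S'})/k$. There are at most $2J^{2k}\le2e^{2k\ell}$ cases, so a union bound applies. The first choice gives (10). The second gives $|Q-\|x\|^2|\le C(\|x\|\sqrt\tau+\tau)$. This implies (11), on dividing by $\|x\|$ if $\|x\|\ge\sqrt\tau$ and taking square roots otherwise. □

Let $\mathcal E$ be the event that the bound of Lemma 1 holds in $G_1$ and that (10) holds for all $j$ and all panels in $G_1$. It depends only on the responses of $G_1$.

**Lemma 3.** *Condition on responses of $G_1$ for which $\mathcal E$ holds. For $j\notin G_1$ and panels $S,S'\subset G_1$,*

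$$E\,e^{-\lambda\{M_j(S)-M_j(S')\}}\le\exp\big[-\lambda\{D_j(S)/4-3D_j(S')-C\tau\}\big].$$

*Proof.* Expanding the squares gives

$$M_j(S)-M_j(S')=A_j(S)-A_j(S')+2\langle Y_j-\mu_j,\ \bar Y_{S'}-\bar Y_S\rangle .$$

By Hoeffding's bound, the last term contributes to the logarithm of the expectation at most

$$\tfrac12\lambda^2\|\bar Y_S-\bar Y_{S'}\|^2\le\lambda^2\big(\|\mu_j-\bar Y_S\|^2+\|\mu_j-\bar Y_{S'}\|^2\big).$$

On $\mathcal E$ we have $\|\mu_j-\bar Y_S\|^2\le A_j(S)+n/k+C\tau$, and likewise for $S'$. By (8), the logarithm is therefore at most

$$-\lambda\{(1-\lambda)A_j(S)-(1+\lambda)A_j(S')-C\tau\}.$$

Now use (10) and $\lambda\le1/4$. □

**Lemma 4.** *There is an absolute constant $C_0\ge400$ such that, with probability at least $1-Ce^{-3\ell}$,*

$$\max_{j,l}|\hat d_{jl}-d(\Theta_j,\Theta_l)|\le C_0\,w(\rho)=\eta.\tag{12}$$

*The same statement, with $d$ unchanged, holds for each run in Step 6.*

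*Proof.* Condition as in Lemma 3. We first show that the panels drawn in Step 2 represent every cell.

Fix a cell. Choose a panel $S^*\subset G_1$ and a set $B$ of $k$ members of $G_2$, all with abilities in that cell. By (9), $D_j(S^*)\le C\tau$ for $j\in B$. Call an assignment *bad* if $D_j(S_j)>C_1\tau$ for every $j\in B$.

Write $\mathbf S=(\mathbf S',\mathbf S'')$ for its parts on $G_2\setminus B$ and on $B$. Let $W$ be the probability distribution on $\mathbf S'$ given by (3) with $G_2\setminus B$ in place of $G_2$. Bound the normalizing constant of (3) from below by keeping only the assignments that give $S^*$ to all of $B$. Such an assignment has $\nu(\mathbf S)\le\nu(\mathbf S')+1$. Given all responses, the probability of a bad draw is thus at most

$$J^k\sum_{\mathbf S'}W(\mathbf S')\sum_{\mathbf S''\text{ bad}}J^{-k\{\nu(\mathbf S)-\nu(\mathbf S')\}}\prod_{j\in B}e^{-\lambda\{M_j(S_j)-M_j(S^*)\}}.\tag{13}$$

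Take the expectation over the responses of $B$, on which $W$ does not depend. The factors of the product are independent. Since $\lambda\tau=\ell/4$, Lemma 3 bounds the mean of each by $e^{-6\ell}$ if $C_1$ is a large enough absolute constant. Moreover,

$$\sum_{\mathbf S''}J^{-k\{\nu(\mathbf S)-\nu(\mathbf S')\}}\le J^k .$$

Indeed, each member of $B$ in turn takes either one of fewer than $J$ panels already in use, with factor 1, or one of at most $J^k$ new panels, with factor $J^{-k}$. The mean of (13) is therefore at most $J^{2k}e^{-6k\ell}\le e^{-4\ell}$.

Sum over the at most $J$ cells and use (9). Except with probability $e^{-3\ell}$, every $j\in G_3$ has a drawn panel $S'$ with $D_j(S')\le C\tau$.

The drawn list has at most $J$ panels and is independent of the responses of $G_3$. Condition on it. If $S$ is on the list and $D_j(S)>C_2\tau$, with $C_2$ large, then Lemma 3 and Markov's inequality give $P[M_j(S)\le M_j(S')]\le e^{-5\ell}$. A union bound over $j$, $S$, and the three rotations shows that

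$$\max_jD_j(\hat S_j)\le C_2\tau$$

except with probability $Ce^{-3\ell}$. Together with (11) and the triangle inequality, this proves (12).

Setting one item to zero produces a test that still satisfies B2, and changes $d$ by at most $n^{-1/2}\le w(\rho)$. Increasing $C_0$ by 1 covers these runs. □

### Ordering and Smoothing

Consecutive abilities differ by at most $400\rho$, because every cell is occupied. Their distance $d$ is therefore at most $\eta$. The next lemma is deterministic and holds for any value of $\eta$.

**Lemma 5.** *Assume B2. Suppose that $|\hat d_{jl}-d(\Theta_j,\Theta_l)|\le\eta$ for all $j,l$, and that $d\le\eta$ for consecutive abilities. Then Steps 4 and 5 give $\Delta_n\le4\varepsilon_n+3\Gamma$.*

*Proof.* Write $u=w(\psi(3\eta))+\eta$, so that $\varepsilon=\varepsilon_n=\psi(u+\eta)$. Consecutive examinees are joined by an edge, and the ends of any edge differ in ability by at most $\psi(3\eta)$. Two facts follow.

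(i) If $\Theta_x$ lies in the closed interval between $\Theta_a$ and $\Theta_b$, then $\chi(a,b;x)\le u$. Every path from $a$ to $b$ contains some $z$ with $|\Theta_z-\Theta_x|\le\psi(3\eta)$, and then $\hat d_{zx}\le u$.

(ii) If $\Theta_x$ is more than $\varepsilon$ from that interval, then $\chi(a,b;x)>u$. Every $z$ on the path through consecutive examinees has $d(\Theta_z,\Theta_x)>u+\eta$.

Applying (i) to the lowest and highest examinees shows that $\chi(a^*,b^*;x)\le u$ for all $x$. Orient the scale so that $\Theta_{a^*}\le\Theta_{b^*}$. By (ii), every ability lies in $[\Theta_{a^*}-\varepsilon,\Theta_{b^*}+\varepsilon]$.

Suppose that $\Theta_l>\Theta_j+2\varepsilon$. Then $\Theta_{a^*}<\Theta_l-\varepsilon$ and $\Theta_{b^*}>\Theta_j+\varepsilon$. By (ii),

$$\chi(a^*,j;l)>u\quad\text{and}\quad\chi(l,b^*;j)>u .$$

Concatenation of paths gives

$$u\ge\chi(a^*,b^*;j)\ge\min\{\chi(a^*,l;j),\ \chi(l,b^*;j)\}.$$

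Hence $\chi(a^*,l;j)\le u$, and so $j\prec l$.

The relation $\prec$ is asymmetric. Consequently $\#\{j:j\prec l\}$ lies between $\#\{j:\Theta_j<\Theta_l-2\varepsilon\}$ and $\#\{j:\Theta_j\le\Theta_l+2\varepsilon\}$. After division by $J$, it is within $2\varepsilon+\Gamma$ of $\Theta_l$. The final ranking thus orders correctly all pairs more than $4\varepsilon+2\Gamma$ apart, and the same counting argument gives $|\hat\Theta_l-\Theta_l|\le4\varepsilon+3\Gamma$. □

*Proof of Theorem 1.* Combine the bound on the cell counts, Lemmas 4 and 5, and Massart's inequality. □

*Proof of Theorem 2.* Except with probability $Ce^{-2\ell}$, inequality (12) holds in all $n+1$ runs and $\Gamma\le(\ell/J)^{1/2}\le h$. Each run then has error at most $\bar\Delta=4\varepsilon_n+3h$ in one of its orientations.

Use the orientation of the true model that defines $\Delta_n$. One version of the run without item $i$ is within $2\bar\Delta$ of $(\hat\Theta_j)$. The version kept in Step 6 is therefore within $3\bar\Delta$ of $(\Theta_j)$. It follows that, if $Y_{ij}$ is replaced by $P_i(\Theta_j)$ in (1), the result is within $w(h+3\bar\Delta)\le12\,w(\varepsilon_n+h)$ of $P_i(\theta)$.

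Given the abilities, the ranking made without item $i$ is independent of the responses to that item. Its sets of consecutively ranked examinees are the same in both orientations. Apply Hoeffding's inequality to at most $nJ^2$ pairs of an item and such a set. Except with probability $2e^{-2\ell}$,

$$\Big|\sum_j\{Y_{ij}-P_i(\Theta_j)\}\Big|\le(6Jh\ell)^{1/2}$$

for every $i$ and every set of at most $3Jh$ consecutively ranked examinees.

Now $K(x)=\int_0^{K(0)}\mathbf 1\{K(x)>s\}\,ds$, and each level set is an interval in $[-1,1]$. The random part of the numerator of (1) is therefore at most $K(0)(6Jh\ell)^{1/2}$ in absolute value, for all $\theta$. The ability estimates have spacing $1/J$, so the denominator is at least $K(1/2)Jh/4$. The ratio is at most a constant times $\{\ell/(Jh)\}^{1/2}=h\le w(h)$. □

*Proof of Theorem 3(a).* Under B4, $\rho$, $\eta$, and $h$ tend to 0. Under B3, $\psi(u_n)\to0$ whenever $u_n\to0$, so $\varepsilon_n\to0$. Apply Theorem 1 with $t=\sqrt\ell$, Theorem 2, and the Borel–Cantelli lemma. □

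*Proof of Remarks 1 and 2.* For $j\neq l$, the mean of $\|Y_j-Y_l\|^2$ is $nd(\Theta_j,\Theta_l)^2+v_j+v_l$. By Hoeffding's inequality and Lemma 1, the squared distances of Remark 1 all have error at most $C\{w(\rho)^2+(\ell/n)^{1/2}\}$, except with probability $Ce^{-3\ell}$. This takes the place of Lemma 4, and the remaining proofs are unchanged. It suffices to solve (2) to accuracy 1, which takes $O(\log n)$ iterations. Each value of $\chi$ requires at most $J$ connectivity checks.

For Remark 2, Hoeffding's inequality shows that, except with probability $2Je^{-4\ell}$, every proportion correct score is within $3(\ell/n)^{1/2}$ of $\bar P(\Theta_j)$, even after any one item is set to zero. Pairs more than $6m^{-1}(\ell/n)^{1/2}$ apart are then correctly ordered, which gives (6) in every run. The proof of Theorem 2 uses continuity only within $h+3\bar\Delta$ of $\theta$, so A7 suffices on compact subintervals. □

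### Tests Built from Polygonal Paths

The lower bounds use randomly generated tests. Take a path $(x(t),y(t),g(t))$, $0\le t\le T$, that is linear between consecutive integers. Its values at the integers are called *nodes*. The *position* $(x,y)$ lies in $[0,T]^2$, and each of its coordinates changes by at most 1 along a segment. At each node the vector $g$ has at most three nonzero entries, taken from a fixed finite subset of $[-1,1]$.

Put $\alpha=1/(12T)$ and $t=T\theta$. Give $\lfloor n/3\rfloor$ items the ICC $1/2+\alpha x(t)$, and as many the ICC $1/2+\alpha y(t)$. Give the remaining $n'$ items, called *random items*, the ICCs

$$P_i(\theta)=\frac12+\alpha\sum_pU_{ip}\,g_p(t),$$

where the $U_{ip}$ are independent uniform signs. All these ICCs take values in $[1/4,3/4]$ and have Lipschitz constant at most $1/2$. For Bernoulli means $p,q$ in this range, $\mathrm{KL}\le6(p-q)^2$.

**Lemma 6.** *Suppose that $\log T=o(n)$, that $g$ is one-to-one, and that for some $N\ge1$ and all $t,t'$,*

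$$|x(t)-x(t')|+|y(t)-y(t')|\ge c_1|t-t'|/N-C_1 .\tag{14}$$

*Then with probability tending to 1 the test belongs to $\mathcal C_n(c/N)$, where $c$ depends only on $c_1$, $C_1$, and the finite set of entries.*

*Proof.* At most $3T+3$ columns of $U$ are used. By Hoeffding's inequality, with probability tending to 1 all inner products of distinct columns are at most $n'/24$ in absolute value. Then $\|Uz\|^2\ge n'\|z\|^2/2$ for every $z$ with at most 12 nonzero entries. Hence

$$d(\theta,\theta')\ge c\alpha\big\{|x(t)-x(t')|+|y(t)-y(t')|+\|g(t)-g(t')\|\big\}.$$

Up to relabeling of coordinates, there are only finitely many configurations of two segments of $g$. Since $g$ is one-to-one, each segment has positive length, consecutive segments meet at a nonzero angle, and other pairs are disjoint. Therefore $\|g(t)-g(t')\|\ge c\min\{1,|t-t'|\}$.

Use this bound when $|t-t'|\le2C_1N/c_1$, and use (14) otherwise. In both cases $d\ge c\alpha|t-t'|/N=c|\theta-\theta'|/(12N)$. □

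A lower bound on the error probability averaged over $U$ is thus, up to $o(1)$, a lower bound on its supremum over the class. Revealing extra information to the estimator can only lower the optimal error probability.

**Lemma 7.** *Suppose that $q$ independent uniform signs are observed through independent experiments. In each, let the divergence between the two possible laws be at most $\frac12\log q$. Then no rule finds all the signs with probability greater than $\exp(-\sqrt q/4)$.*

*Proof.* The posterior distribution is a product, so the best rule treats the signs separately. Each decision errs with probability at least $q^{-1/2}/4$. □

*Proof of Theorem 4.* It suffices to prove the bound for whichever of the three terms is largest.

*The term $J^{-1/2}$.* Let $F_a(z)=z+az(1-z)$, and give every item the ICC $1/4+F_a^{-1}(\theta)/4$, with $a=0$ or $a=J^{-1/2}$. For $J\ge4$ both tests belong to $\mathcal C_n(1/8)$.

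The variables $Z_j=F_a^{-1}(\Theta_j)$ have density $1+a(1-2z)$, and the law of the responses given the $Z_j$ does not depend on $a$. The two joint laws therefore have $\mathrm{KL}\le1/3$ and $\mathrm{TV}<0.41$.

With probability tending to 1, some $Z_j$ is below $0.05$ and some $Z_l$ is in $(0.4,0.6)$. The two values of $F_a(Z_l)-F_a(Z_j)$ then differ by at least $0.19J^{-1/2}$. In either orientation, $|\hat\Theta_l-\hat\Theta_j|$ is within $2\Delta_n$ of $|\Theta_l-\Theta_j|$. So the same estimates cannot have $\Delta_n<J^{-1/2}/25$ in both models. The two failure probabilities sum to at least $0.59-o(1)$.

*A folded path.* For the other terms, let $T$ be a multiple of 5 and form $T/5$ blocks. Block $q$ has its own basis vectors $e_0,e_1,e_2$. In it, $g$ passes through

$$e_0,\ e_1,\ e_2,\ -e_1,\ -e_2$$

and continues to the vector $e_0$ of the next block. These five nodes have position $(q,0)$. The final node is a new basis vector at position $(T/5+1,0)$. Lemma 6 applies with $N=1$. Let $m_0$ be the smaller of its constant and $1/8$.

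Call an examinee a *target* if he or she lies on the segment from $e_1$ to $e_2$, or from $-e_1$ to $-e_2$, in some block. For a target,

$$g=s\{(1-f)e_1+fe_2\},$$

where the sign $s$ is uniform given the block and the fraction $f$. The two possible abilities differ by $2/T$. If $\Delta_n<1/T$, then either $(\hat\Theta_j)$ or its reflection identifies the signs of all targets, once their blocks and fractions are known. Thus $P[\Delta_n<1/T]$ is at most twice the best probability of finding any chosen collection of these signs.

*The term $(\ell/n)^{1/2}$.* Take $T=5\lceil C_3(n/\log J)^{1/2}\rceil$. Reveal $U$ and all abilities except for the signs of the targets. With probability tending to 1 there are at least $J/4$ targets. Each has divergence at most $Cn/T^2$, which is at most $\frac12\log(J/4)$ for large $C_3$. By Lemma 7,

$$P[\Delta_n<1/T]\to0 .\tag{15}$$

If this term is the largest, then $n\le J\ell$, and hence $\ell\le4\log J$. So $1/T\ge c(\ell/n)^{1/2}$.

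*The term $(\ell/(nJ))^{1/5}$.* Take $T=5\lceil C_3(nJ/\ell)^{1/5}\rceil$. If this term is the largest, then $T\le C\min\{\sqrt J,\sqrt n\}$. By Chernoff's bound, with probability tending to 1 every block contains a target and at most $10J/T$ examinees.

Reveal the columns of $U$ belonging to the vectors $e_0$ and to the final node. Reveal all abilities except for the sign of the target of smallest index in each block. The blocks are now independent experiments.

Consider one block, and condition on the responses of its other examinees, whose law does not depend on $s$. The target's responses to the random items are independent with means $1/2+\alpha s\phi_i$, where $\phi_i$ is the posterior mean of $(1-f)U_{i1}+fU_{i2}$. The remaining items carry no information about $s$. By Pinsker's inequality,

$$E\phi_i^2\le2\,I\big((U_{i1},U_{i2});\ \text{the other responses to item }i\big)\le C\alpha^2J/T .$$

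The last step bounds mutual information by the mean divergence from independent fair coins.

The divergence between $s=1$ and $s=-1$ is therefore at most $C\alpha^2\sum_iE\phi_i^2\le CnJ/T^5$. For large $C_3$ this is at most $\ell/20$, while $\log(T/5)\ge(\ell-\log\ell)/5\ge\ell/10$. Lemma 7 gives (15) again. □

*Proof of Theorem 3(b).* If B4 fails, then along a subsequence either $\log J\ge c_2n$ or $J\le C_4\log n$. In the first case, (15) holds with $T=5\lceil C_3(n/\log J)^{1/2}\rceil$, which is bounded.

In the second case let $P_i(\theta)=1/2+(\theta-1/2)/4+as_i$, with independent uniform signs $s_i$ and $0<a\le1/8$. Reveal the abilities. The divergence for each sign is at most $24Ja^2$, which is at most $\frac12\log n$ for a small constant $a$. If $\delta_n<a$, the values $\hat P_i(1/2)$ identify all the signs, in either orientation. By Lemma 7 the probability of this tends to 0. □

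### Proof of Theorem 5

Constants may now depend on $r$ and $\beta$. Put

$$T=\big\lceil n^{\beta/2}\min\{n^{1/2},(nJ)^{1/5},J\}\big\rceil .$$

For large $n$ we have $T\le n$ and $1/T\ge n^{-\beta}\rho$. Also, at least one of

$$n/T^2,\qquad nJ/T^5,\qquad J/T\tag{16}$$

is at most $n^{-\beta/2}$. We construct two paths, show that the data cannot distinguish them, and then compare their orderings.

*Rows and columns.* Let $N$ be odd, and divide $[0,N]^2$ into unit squares. Call a lattice point a *junction* if its coordinates have an even sum. Each square has two junctions among its corners.

Place a node at the center of each square and at each boundary junction. The value of $g$ at each such node is a basis vector used nowhere else. Join each boundary junction to the centers of its one or two adjacent squares.

At each interior junction place a *switch*. It consists of two disjoint paths that link the four adjacent centers in pairs:

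- in the horizontal state, NW with NE, and SW with SE;
- in the vertical state, NW with SW, and NE with SE.

The inner nodes of a switch all have the position of the junction, and use coordinates of $g$ reserved for that switch. The number of segments is a constant, the same in both states. Two designs are given below.

If all switches are horizontal, the segments form one path from $(0,0)$ to $(N,N)$. It traverses the rows of squares in turn, alternately to the right and to the left. If all are vertical, the path traverses the columns. Both paths have the same number $T_0\asymp N^2$ of segments. Extend each to $T$ segments by moving from $(N,N)$ in steps of $(1,1)$, with a new basis vector at each node.

Each of the first $T_0$ segments belongs to one junction. The junctions at each height $1,\dots,N-1$ carry the same total number of segments, and those at heights $0$ and $N$ carry $O(N)$. While the row path is between heights $q$ and $q+1$, it has used all segments of junctions below height $q$ and none above height $q+1$. The same holds for columns. Hence, for $t\le T_0$,

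$$t=\frac{T_0}{N}\,y(t)+O(N)\ \text{ on the row path},\qquad t=\frac{T_0}{N}\,x(t)+O(N)\ \text{ on the column path}.\tag{17}$$

So on $[0,T]$ one coordinate is within $O(1)$ of an increasing function of slope at least $c/N$, which gives (14). In both designs $g$ will be one-to-one.

Choose $N$ as the largest odd integer not exceeding $c_3\min\{1/m_n,\sqrt T\}$. Then $N\to\infty$. For small $c_3$ we have $T_0\le T$, and by Lemma 6 both tests belong to $\mathcal C_n(m_n)$ with probability tending to 1.

For any setting of the switches, place the examinees independently and uniformly on the $T$ segments. This defines a joint law of their responses and positions, even if the segments do not form a single path. We show:

$$\text{Changing one switch changes this law by at most }n^{-2}\text{ in total variation.}\tag{18}$$

Each design uses an even integer $R\ge4$, chosen large in terms of $r$ and $\beta$.

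*First design, for $n/T^2\le n^{-\beta/2}$.* Take basis vectors $e,e'$ and a further coordinate plane, identified with $\mathbb C$. Write $\zeta^a=\exp(2\pi\mathrm i a/R)$. For $p$ modulo $R$, define the nodes

$$a_p=e+\zeta^p,\qquad b_p=e'+\zeta^{p-3/2}.$$

Join NW to $a_0$, SE to $a_1$, NE to $b_0$, and SW to $b_1$. For $p\ne0,1$, join $b_p$ to $a_p$ through a node that is a new basis vector. Finally add the $R$ *cross segments* from $a_p$ to $b_{p+s}$. The choice $s=2$ gives the horizontal state and $s=1$ the vertical state. All segments are used in each case.

At fraction $f$ along the cross segments, the components in the plane are

$$z_p=\zeta^p\{1-f+f\zeta^{\pm1/2}\},$$

with the sign determined by the state. These $R$ points are distinct. Every other segment has an endpoint with a coordinate of its own, so $g$ is one-to-one.

In the two states the $z_p$ form regular $R$-gons of equal radius about 0. A monomial $z^a\bar z^b$ with $0<|a-b|<R$ averages to 0 over each. Thus every polynomial of degree less than $R$ has the same average over both.

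Fix $U$ and $f$. On cross segment $p$ the response probabilities are $\pi_i+u_i(z_p)$. Here $\pi_i\in[1/4,3/4]$ depends on neither $p$ nor the state, $u_i$ is real-linear, and $|u_i(z_p)|\le2\alpha$. The likelihood ratio with respect to independent Bernoulli($\pi_i$) responses $y_i$ is

$$\prod_i\Big\{1+u_i(z_p)\frac{y_i-\pi_i}{\pi_i(1-\pi_i)}\Big\}.$$

By orthogonality, its part of degree $q$ in $z_p$ has $L^2$ norm at most $(24n\alpha^2)^{q/2}\le(n/T^2)^{q/2}$. After averaging over $p$, the parts of degree less than $R$ agree in the two states. All other segments are common to the two states. For $J$ examinees the total variation distance is therefore at most $2J(n/T^2)^{R/2}$ when $n$ is large. This proves (18) for large $R$.

*Second design, for the other two cases in (16).* Take basis vectors $e_0,\dots,e_R$. One strand runs from NW through $e_0,\dots,e_R$, and the other from SE through $-e_0,\dots,-e_R$. Join $\sigma e_R$ to NE and $-\sigma e_R$ to SW. The state is horizontal for $\sigma=1$ and vertical for $\sigma=-1$. The nodes are distinct signed basis vectors and no segment joins opposite ones, so $g$ is one-to-one.

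Let $\sigma$ be uniform. We bound the information about $\sigma$ by the percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020).

Call examinee $j$ *inner* if $g=s_j\{(1-f)e_q+fe_{q+1}\}$ for a sign $s_j$ and some $q<R$. Reveal the following:

- $q$ and $f$, but not $s_j$, for each inner examinee;
- the locations of all other examinees, with the four connecting segments labeled by their squares;
- all columns of $U$ outside this switch;
- the vectors $(U_{i0})_i$ and $(\sigma U_{iR})_i$.

This determines all positions. The only responses that carry further information are those of inner examinees to random items. Such a response can be generated by taking a noisy reading of $s_jU_{iq}$ with probability $1-f$, and of $s_jU_{i,q+1}$ otherwise. Supply both readings. Regard them as edges joining the vertex $j$ to the vertices $(i,q)$ and $(i,q+1)$.

Replace one reading by an observation that shows its input exactly with probability $4\alpha^2$, and otherwise shows nothing. Given all other observations, the new one carries $4\alpha^2$ times the information about $\sigma$ contained in the input. By the Ahlswede–Gács inequality, the old one carried no more than this. By the chain rule, the replacement does not decrease the total information about $\sigma$. Replace all readings in turn, and call an edge *open* if its input is shown.

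Suppose that no open path joins a vertex $(i,0)$ to a vertex $(i',R)$. Reverse $\sigma$, together with every sign $s_j$ or $U_{ip}$ in an open component containing some $(i',R)$. This preserves the prior and all observations, so the posterior of $\sigma$ is uniform. The information about $\sigma$ is therefore at most the probability $p^*$ that such an open path exists. By Pinsker's inequality, the total variation distance between the two states is at most $(2p^*)^{1/2}$.

A self-avoiding path of this kind contains at least $R$ distinct examinees. A given examinee is adjacent to a given vertex $(i,p)$ with probability at most $4/T$, and has at most $2n$ neighbors. Counting paths gives

$$p^*\le n\sum_{q\ge R}\Big\{J\cdot\frac4T\cdot2n\cdot(4\alpha^2)^2\Big\}^q\le n\sum_{q\ge R}\Big(\frac{nJ}{T^5}\Big)^q .$$

The path also requires an examinee on each of the $R$ pairs of inner segments, so $p^*\le(2J/T)^R$. In either remaining case of (16), one of these bounds proves (18) for large $R$.

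*Conclusion.* There are at most $T\le n$ switches. By (18), the laws of the responses and positions under the row and column models are within $1/n$ in total variation. Put

$$\omega=T_0/T\ \ge\ c\min\{1,\ n^{-\beta}\rho/m_n^2\}.$$

If $\omega\le J^{-1/2}$, the result follows from the first part of the proof of Theorem 4.

Otherwise $J\omega>\sqrt J$. Each of the regions $[0,N/8]^2$ and $[7N/8,N]\times[0,N/8]$ has probability at least $c\omega$, so both are occupied with probability tending to 1. Let $j$ and $l$ be their occupants of smallest index. By (17),

$$|\Theta_j-\Theta_l|\le(1/8+o(1))\,\omega\ \text{ for rows},\qquad |\Theta_j-\Theta_l|\ge(3/4-o(1))\,\omega\ \text{ for columns}.$$

If $\Delta_n<\omega/8$, comparing $|\hat\Theta_j-\hat\Theta_l|$ with $7\omega/16$ identifies the model. This test uses only responses and positions, so its two error probabilities sum to at least $1-1/n$. Hence $P[\Delta_n\ge\omega/8]\ge1/2-o(1)$ in at least one of the two models. □
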